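\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\al}{\boldsymbol{\alpha}}

\title{Multipath Rayleigh Channels with Band-Limited Fading:\\
Unbounded Capacity, and a $\sqrt{\log\SNR}$ Law\\ for the Exponential--Clarke Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time, noncoherent, multipath Rayleigh-fading channels whose path gains share a band-limited Doppler spectral density. For regular fading, capacity is known to be bounded in the signal-to-noise ratio (SNR) when the path variances decay exponentially or slower. We show that for band-limited fading it is unbounded for every summable sequence of variances. If, in addition, the Doppler density is bounded away from zero on its band, as in Clarke's model, and the variances are nonincreasing, then capacity is $o(\log\SNR)$ if and only if there are infinitely many paths. For such densities we find the exact order of growth for two broad classes of delay profiles. In particular, an exponential profile gives a capacity of order $\sqrt{\log\SNR}$.
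\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the high-SNR capacity of multipath fading channels when the transmitter and the receiver know the law of the fading but not its realization. We treat path gains that are band-limited, as they are whenever the Doppler shifts are bounded.

For a single path, the answer depends on whether the fading can be predicted from its past. If the fading is \emph{regular}, i.e., of finite entropy rate, then capacity grows like $\log\log\SNR$ \cite{LM03}. If it is Gaussian and its spectrum fills a fraction $\beta<1$ of the frequencies, then capacity grows like $(1-\beta)\log\SNR$ \cite{L05a}.

For infinitely many paths, the regular case was studied by Koch \& Lapidoth \cite{KL08a,KL08b,KL10}. They found a threshold at exponential decay of the path variances: capacity is bounded if the decay is exponential or slower, and unbounded if it is faster. Their converse rests on the fact that each path gain has an unpredictable part. It therefore does not cover the textbook model of a mobile radio channel, in which an exponential delay profile is combined with Clarke's band-limited spectrum \cite{C68}. Durisi, Morgenshtern \& B\"olcskei \cite{DMB12} showed, in continuous time, that channels with a sufficiently concentrated scattering function have a capacity close to that of the nonfading channel over a large but finite range of SNRs. To our knowledge, it has not been determined whether the capacity of the textbook model is bounded, logarithmic, or something in between.

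We show that it is of order $\sqrt{\log\SNR}$. More generally, band-limited fading never leads to bounded capacity, however slowly the (summable) variances decay. Under the conditions of Section~\ref{sub:result}, the exponential threshold reappears as the boundary between two different growth laws.

\subsection{Channel Model}
\label{sub:channel}
We use the model of \cite{KL08b} with Gaussian path gains. The inputs $x_1,x_2,\ldots\in\mathbb{C}$ produce the outputs
\begin{equation}
Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k\geq1.
\end{equation}
Throughout, ``Gaussian'' means zero-mean, circularly-symmetric, complex Gaussian. The noise $\{Z_k\}$ is IID Gaussian. For each $\ell\geq0$ the process $\{H_k^{(\ell)}\}_k$ is stationary and Gaussian, with
\begin{equation}
\E\Bigl[H_{k+j}^{(\ell)}\overline{H_k^{(\ell)}}\Bigr]=\alpha_\ell\int e^{2\pi ij\nu}f(\nu)\,d\nu .
\end{equation}
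These processes, the noise, and the input are mutually independent. The \emph{Doppler density} $f$ is a probability density. The \emph{delay profile} $\al=(\alpha_\ell)_{\ell\geq0}$ satisfies $\alpha_0>0$ and $\alpha\triangleq\sum_\ell\alpha_\ell<\infty$. We scale the input and the output so that $\alpha_0=\E|Z_k|^2=1$, and we write
\[
a_\ell\triangleq\log\frac1{\alpha_\ell},\qquad \tau_L\triangleq\sum_{\ell>L}\alpha_\ell .
\]

The fading is \emph{band-limited} if $f$ vanishes outside an interval of length $\beta<1$. Multiplying the output by a complex sinusoid translates $f$, so we take this interval to be $[0,\beta]$. Most of our results also require that, for some $0<f_0\leq1$,
\begin{equation}
\label{eq:F}
f(\nu)\geq f_0,\qquad 0<\nu<\beta .
\end{equation}
This holds for the uniform density and for Clarke's density $1/\bigl(\pi\sqrt{\nu(\beta-\nu)}\bigr)$.

\subsection{Channel Capacity}
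\label{sub:capacity}
Write $X_1^n$ for $(X_1,\ldots,X_n)$. As in \cite{KL08b}, capacity (in nats) is
\begin{equation}
C(\SNR)\triangleq\varliminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
\end{equation}
where the supremum is over input laws with $\sum_{k=1}^n\E|X_k|^2\leq nP$. With our scaling, $\SNR=P$. All results concern this quantity, and we do not discuss coding theorems. For comparison, we recall what is known for regular fading.

\begin{theorem}[Koch \& Lapidoth]
\label{thm:old}
Let $f$ be a density on $[0,1]$ with $\int_0^1\log f>-\infty$. Then $C(\SNR)\leq\log\log\SNR+O(1)$. Capacity is bounded if $\varliminf\alpha_{\ell+1}/\alpha_\ell>0$, and it is unbounded if $a_\ell/\ell\to\infty$.
\end{theorem}
\begin{proof}
See \cite[Thm.~1, Props.~4 \& 5]{KL10}. The bounds there involve the entropy rate $h_\ell$ of path $\ell$ only through $h_\ell-\log\alpha_\ell$, which here equals $\log(\pi e)+\int_0^1\log f$.
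\end{proof}

\subsection{Main Results}
\label{sub:result}
Unless stated otherwise, asymptotic notation refers to $\SNR\to\infty$ for a fixed channel. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

\begin{theorem}
\label{thm:all}
Let the fading be band-limited.
\begin{enumerate}
\item[i)] For every delay profile, $C(\SNR)\to\infty$.
\item[ii)] If \eqref{eq:F} holds and the profile is nonincreasing, then $C(\SNR)=o(\log\SNR)$ if and only if $\alpha_\ell>0$ for all $\ell$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:exp}
Let the fading be band-limited and satisfy \eqref{eq:F}, and let $\alpha_\ell=e^{-\lambda\ell}$ with $\lambda>0$. Then, for every positive integer $m<1/\beta$,
\begin{equation}
\frac23(1-m\beta)\sqrt{2m\lambda}\;\leq\varliminf_{\SNR\to\infty}\frac{C(\SNR)}{\sqrt{\log\SNR}}\leq\varlimsup_{\SNR\to\infty}\frac{C(\SNR)}{\sqrt{\log\SNR}}\leq\;2\sqrt{\frac\lambda\beta}.
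\end{equation}
If $\beta\leq1/2$ and $m=\lfloor1/(2\beta)\rfloor$, then the left-most term is at least $\frac13\sqrt{\lambda/\beta}$.
\end{theorem}

Thus, for $\beta\leq1/2$, the leading term of capacity is determined to within a factor of six by $\beta/\lambda$, the product of the Doppler spread and the delay spread.

\begin{theorem}
\label{thm:order}
Let the fading be band-limited and satisfy \eqref{eq:F}, and let the profile be positive and nonincreasing.
\begin{enumerate}
\item[i)] If $\alpha_{\ell+1}/\alpha_\ell$ is nondecreasing and $\sum_\ell\alpha_\ell^{\,p}<\infty$ for some $0<p<1$, then
\begin{equation}
\label{eq:slow}
C(\SNR)\asymp\min_{\ell\geq1}\Bigl\{\log\frac1{\alpha_\ell}+\frac{\log\SNR}{\ell}\Bigr\}.
\end{equation}
\item[ii)] If $\alpha_{\ell+1}/\alpha_\ell$ is nonincreasing and $a_{2\ell}=O(a_\ell)$ as $\ell\to\infty$, then
\begin{equation}
\label{eq:fast}
C(\SNR)\asymp\frac{\log\SNR}{\sqrt{N(\SNR)}},
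\end{equation}
where $N(\SNR)$ is the number of paths with $\alpha_\ell\,\SNR>1$.
\end{enumerate}
\end{theorem}

The lower bounds in these three theorems are proved in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}. Evaluating \eqref{eq:slow} and \eqref{eq:fast} gives the following.

\begin{corollary}
\label{cor:main}
Let the fading be band-limited and satisfy \eqref{eq:F}, and let $\lambda>0$. Then
\[
C(\SNR)\asymp
\begin{cases}
\log\log\SNR,&\text{if }\alpha_\ell=(1+\ell)^{-\kappa},\ \kappa>1,\\
(\log\SNR)^{\kappa/(\kappa+1)},&\text{if }\alpha_\ell=\exp(-\lambda\ell^\kappa),\ 0<\kappa\leq1,\\
(\log\SNR)^{1-1/(2\kappa)},&\text{if }\alpha_\ell=\exp(-\lambda\ell^\kappa),\ \kappa\geq1.
\end{cases}
\]
\end{corollary}

With regular fading, the profiles in the first two lines all have bounded capacity. Note also that counting the paths above the noise level, as in \eqref{eq:fast}, gives the wrong order for slow decay. For $\alpha_\ell=\exp(-\ell^\kappa)$ with $\kappa<1/2$, the right-hand side of \eqref{eq:fast} even tends to zero.

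In the proofs we write $U\triangleq\log P$. We shall use that, for positive semidefinite matrices $\mat A,\mat B,\mat C$,
\begin{equation}
\label{eq:submod}
\log\frac{\det(\mat I+\mat A+\mat B+\mat C)}{\det(\mat I+\mat A+\mat B)}\leq\log\frac{\det(\mat I+\mat B+\mat C)}{\det(\mat I+\mat B)}.
\end{equation}
Indeed, the right-hand side equals $\log\det(\mat I+\mat C^{1/2}(\mat I+\mat B)^{-1}\mat C^{1/2})$, which is nonincreasing in $\mat B$. The case $\mat B=0$ says that $\log\det(\mat I+\cdot)$ is subadditive.

\section{Proof of the Lower Bounds}
\label{sec:lower}
The scheme of \cite{KL08b}, which builds on \cite{L05b}, lets the input power rise exponentially in time. We let it rise exponentially in frequency. Once the receiver undoes this ramp, the Doppler density is multiplied by $e^{-\theta\nu}$, so the channel appears to vary slowly. The slope $\theta$ can be of order $\log\SNR$. For rapidly decaying profiles we also use a chirp, which turns delays into Doppler shifts (a familiar device, see, e.g., \cite{BKK23}). The same ramp then attenuates the later paths as well.

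\subsection{Capacity Lower Bound}
\begin{proposition}
\label{prop:lower}
Let the fading be band-limited. Choose integers $m\geq1$, $L\geq0$ and reals $c\geq0$, $\theta>0$, $s>0$ such that $w\triangleq1-m(\beta+cL)>0$. Define
\[
\zeta\triangleq\int f(\nu)e^{-\theta\nu}d\nu,\qquad f_\theta(\nu)\triangleq\frac{f(\nu)e^{-\theta\nu}}{\zeta},\qquad\Omega\triangleq\frac{e^{\theta w/m}}{\zeta},
\]
and assume that
\begin{equation}
\label{eq:cond}
e^{-s}>\frac\Omega P+
\begin{cases}\tau_L,&c=0,\\ \Omega\,\tau_L,&c>0.\end{cases}
\end{equation}
Then
\begin{equation}
\label{eq:lower}
C(\SNR)\geq ws-\sum_{\ell=0}^L\int_0^\beta\log\bigl(1+\alpha_\ell e^{s-\theta c\ell}f_\theta(\nu)\bigr)d\nu-4 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The scheme.} For a frequency $\xi\in\mathbb{R}/\mathbb{Z}$, let $\langle\xi\rangle\in[0,1/m)$ be its residue modulo $1/m$. The set $J=\{\xi:\langle\xi\rangle<w/m\}$ has measure $w$. Since $w/m+\beta+cL=1/m$,
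\begin{equation}
\label{eq:ramp}
\langle\xi+\nu\rangle=\langle\xi\rangle+\nu,\qquad\xi\in J,\quad0\leq\nu\leq\beta+cL .
\end{equation}
Let $W=\{W_k\}_{k\in\mathbb Z}$ be a stationary Gaussian process whose spectral density is the indicator of $J$. Pass it through the filter of frequency response $(P_0e^{\theta\langle\xi\rangle})^{1/2}$, where $P_0=Pe^{-\theta w/m}$. The result $\{X_k^\circ\}$ has power at most $P$. We transmit
\[
X_k=e^{-i\pi ck^2}X_k^\circ .
\]
The receiver multiplies $Y_k$ by $e^{i\pi ck^2}$ and then applies the filter of response $(\zeta P_0e^{\theta\langle\xi\rangle})^{-1/2}$. The square of this response is at most $\Omega/P$.

Suppose first that transmission began in the infinite past. After the multiplication by $e^{i\pi ck^2}$, path $\ell$ contributes
\[
\bigl(H_k^{(\ell)}e^{2\pi ic\ell k-i\pi c\ell^2}\bigr)X^\circ_{k-\ell}.
\]
The first factor is stationary and Gaussian with spectral density $\alpha_\ell f(\nu-c\ell)$. Write the product as a double integral with respect to the independent random spectral measures of this factor (frequency $\nu$) and of $W$ (frequency $\xi$). The transmit filter multiplies the integrand by its response at $\xi$, and the receive filter by its response at $\xi+\nu$. For $\ell\leq L$, the product of the two responses is $\zeta^{-1/2}e^{-\theta\nu/2}$ by \eqref{eq:ramp}, and so it does not depend on $\xi$. The filtered contribution of path $\ell$ is therefore $\tilde H_k^{(\ell)}W_{k-\ell}$, where $\tilde H^{(\ell)}$ is stationary and Gaussian with spectral density
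\begin{equation}
\label{eq:tilted}
\alpha_\ell e^{-\theta c\ell}f_\theta(\nu-c\ell).
\end{equation}
The processes $\tilde H^{(\ell)}$ are independent of each other and of $W$, and $\tilde H^{(0)}$ has unit variance. If $c=0$, then this calculation applies to all $\ell$, and the paths $\ell>L$ contribute power at most $\tau_L$. If $c>0$, then they contribute at most $(\Omega/P)P\tau_L$. The filtered noise has power at most $\Omega/P$. By \eqref{eq:cond}, the filter output is thus
\[
V_k\triangleq\sum_{\ell=0}^L\tilde H_k^{(\ell)}W_{k-\ell}
\]
plus an error of power strictly less than $e^{-s}$.

We now return to a finite observation. Trigonometric polynomials are dense in $L^2$ of any finite measure on the circle. We may therefore replace the receive filter by one with finitely many taps, at the cost of an arbitrarily small additional mean-square error. Starting the transmission at time $1$ changes $Y_k$ by a term of power at most $P\tau_{k-1}$, which vanishes as $k\to\infty$. Hence there is a $k_0$ such that, for all large $n$, the receiver can compute from $Y_1^{n+2k_0}$ a vector $\vect V+\vect E$, where $\vect V=(V_{k_0+1},\ldots,V_{k_0+n})$ and $\E\|\vect E\|^2\leq ne^{-s}$.

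\emph{Removing the error.} Let $\vect Z',\vect Z''$ be independent of each other and of everything else, with IID Gaussian entries of variance $e^{-s}$. For a random vector $\vect A$ of finite second moment and side information $\mathcal F$, define
\[
\mathcal I(\vect A|\mathcal F)\triangleq I(\vect A;\vect A+\vect Z'|\mathcal F)=h(\vect A+\vect Z'|\mathcal F)-h(\vect Z').
\]
Whatever the dependence between $\vect A$ and $\vect E$,
\begin{align*}
\mathcal I(\vect A+\vect E|\mathcal F)-n\log2&\leq I(\vect A+\vect E;\vect A+\vect E+\vect Z'+\vect Z''|\mathcal F)\\
&\leq I(\vect A,\vect E;\vect A+\vect Z',\vect E+\vect Z''|\mathcal F)\\
&\leq\mathcal I(\vect A|\mathcal F)+n\log2 .
\end{align*}
The first step holds because adding $\vect Z''$ cannot reduce differential entropy, and the second is data processing. The third uses the independence of $\vect Z'$ and $\vect Z''$ and the capacity of the Gaussian channel. The same bound holds with $-\vect E$ in place of $\vect E$, so adding $\vect E$ changes $\mathcal I$ by at most $n\log4$. Consequently,
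\begin{align}
I\bigl(X_1^{n+2k_0};Y_1^{n+2k_0}\bigr)&\geq I(W;\vect V+\vect E+\vect Z')\nonumber\\
&=\mathcal I(\vect V+\vect E)-\mathcal I(\vect V+\vect E|W)\nonumber\\
&\geq\mathcal I(\vect V|\tilde H)-\mathcal I(\vect V|W)-n\log16,\label{eq:split}
\end{align}
where $\tilde H=(\tilde H^{(0)},\ldots,\tilde H^{(L)})$. This is the usual splitting into a coherent term and a penalty for not knowing the channel (cf.\ \cite{DMB12}).

\emph{The coherent term.} Given $\tilde H$, the vector $e^{s/2}\vect V$ is the image of a standard Gaussian vector under a matrix $\mat A+\mat B$, where $\mat A$ is due to path $0$ and $\mat B$ to the other paths. By the Cauchy--Binet formula,
\[
z\mapsto\log\det\bigl(\mat I+(\mat A+z\mat B)(\mat A+z\mat B)^*\bigr)
\]
is the logarithm of a sum of squared moduli of polynomials, and hence subharmonic. For $|z|=1$ the pair $(\mat A,z\mat B)$ has the law of $(\mat A,\mat B)$. Averaging over the unit circle thus shows that
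\[
\mathcal I(\vect V|\tilde H)\geq\E\log\det(\mat I+\mat A\mat A^*)=\E\log\det\bigl(\mat I+\mat T^{1/2}\mat D\mat T^{1/2}\bigr).
\]
Here $\mat D$ is diagonal with entries $D_k=e^s|\tilde H^{(0)}_{k_0+k}|^2$, and $\mat T$ is the covariance matrix of $W_1^n$, so $0\preceq\mat T\preceq\mat I$ and $\mat T_{kk}=w$. Let $\{\vect u_j\}$ be an orthonormal eigenbasis of $\mat T^{1/2}\mat D\mat T^{1/2}$, and let $p_{jk}=|(\mat T^{1/2}\vect u_j)_k|^2$. Then $\sum_kp_{jk}\leq1$ and $\sum_jp_{jk}=w$. By concavity, the last log-determinant equals
\[
\sum_j\log\Bigl(1+\sum_kp_{jk}D_k\Bigr)\geq w\sum_k\log(1+D_k).
\]
Since $\E\log D_k=s-\gamma$, where $\gamma$ is Euler's constant,
\begin{equation}
\label{eq:coh}
\mathcal I(\vect V|\tilde H)\geq n(ws-\gamma).
\end{equation}

\emph{The penalty.} Let $\mat T_\ell$ be the covariance matrix of $n$ consecutive samples of $\tilde H^{(\ell)}$, and let $\mat W_\ell$ be diagonal with entries $W_{k_0+k-\ell}$. By subadditivity, Jensen's inequality, and $\E[\mat W_\ell^*\mat W_\ell]\preceq\mat I$,
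\begin{align}
\mathcal I(\vect V|W)&=\E\log\det\Bigl(\mat I+e^s\sum_{\ell=0}^L\mat W_\ell\mat T_\ell\mat W_\ell^*\Bigr)\nonumber\\
&\leq\sum_{\ell=0}^L\E\log\det\bigl(\mat I+e^s\mat T_\ell^{1/2}\mat W_\ell^*\mat W_\ell\mat T_\ell^{1/2}\bigr)\leq\sum_{\ell=0}^L\log\det(\mat I+e^s\mat T_\ell).\label{eq:pen}
\end{align}
By \eqref{eq:tilted} and the Kolmogorov--Szeg\H{o} formula for the entropy rate of a stationary Gaussian process, the last sum divided by $n$ tends to the sum in \eqref{eq:lower}. The claim follows from \eqref{eq:split}--\eqref{eq:pen}, because $\gamma+\log16<4$.
\end{proof}

\subsection{Unbounded Capacity}
We prove Part i) of Theorem~\ref{thm:all}. Translate $f$ so that $0$ is the smallest point of the support of the measure $f(\nu)d\nu$. Then, for every $\epsilon>0$,
\[
\int_\epsilon^\beta f_\theta\leq\frac{e^{-\theta\epsilon/2}}{\int_0^{\epsilon/2}f}\to0,\qquad\theta\to\infty .
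\]
For every $K\geq0$, Jensen's inequality gives
\[
\int_0^\beta\log(1+Kf_\theta)\leq\epsilon\log\Bigl(1+\frac K\epsilon\Bigr)+K\int_\epsilon^\beta f_\theta .
\]
Since $\epsilon$ is arbitrary, the left-hand side tends to zero as $\theta\to\infty$.

Now take $m=1$ and $c=0$, and fix any $s>0$. Choose $L$ with $\tau_L<e^{-s}$, and then choose $\theta$ so that the sum in \eqref{eq:lower} is at most $1$. Condition \eqref{eq:cond} holds for all large $P$, and then $C(\SNR)\geq(1-\beta)s-5$. As $s$ is arbitrary, $C(\SNR)\to\infty$. \qed

\subsection{Rate of Growth}
\label{sub:growth}
Assume \eqref{eq:F}. We first simplify \eqref{eq:lower}. Let $\theta\geq\max\{e^2,1/\beta,e/f_0\}$, so that $1\geq\zeta\geq f_0/(e\theta)\geq\theta^{-2}$. For real $t$, put $b=t^++\log\theta\geq2$. We bound $\log(1+e^{t-\theta\nu}f(\nu))$ by $b-\theta\nu+\log(1+f(\nu))$ for $\nu\leq b/\theta$, and by $f(\nu)/\theta$ for $\nu>b/\theta$. With Jensen's inequality this yields
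\[
\int_0^\beta\log\bigl(1+e^{t-\theta\nu}f(\nu)\bigr)d\nu\leq\frac{b^2}{2\theta}+\frac b\theta\log\Bigl(1+\frac\theta b\Bigr)+\frac1\theta\leq\frac{(t^++2\log\theta)^2}{2\theta}.
\]
Take $t=s-a_\ell-\theta c\ell-\log\zeta$. We find that \eqref{eq:cond}, in which now $\Omega\leq\theta^2e^{\theta w/m}$, implies
\begin{equation}
\label{eq:lower2}
C(\SNR)\geq ws-\frac1{2\theta}\sum_{\ell=0}^L\Bigl((s-a_\ell-\theta c\ell)^++4\log\theta\Bigr)^2-4 .
\end{equation}
We shall also use that, for $v>0$,
\begin{equation}
\label{eq:cubic}
\sum_{\ell\geq0}\bigl((s-v\ell)^+\bigr)^2\leq s^2+\frac{s^3}{3v}.
\end{equation}

\emph{Theorem~\ref{thm:all}, Part ii), ``only if.''} Suppose that $\tau_L=0$ for some $L$. Take $m=1$, $c=0$, $\theta=U/2$, and $s=\epsilon U$ with $0<\epsilon<1/2$. Then \eqref{eq:cond} holds for large $P$, and \eqref{eq:lower2} gives $\varliminf C(\SNR)/U\geq w\epsilon-(L+1)\epsilon^2$. This is positive for small $\epsilon$.

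\emph{Theorem~\ref{thm:exp}.} Take $c=0$, so $w=1-m\beta$. Fix $0<\eta<1$ and let
\[
\theta=\frac{\eta mU}{w},\qquad s=\sqrt{2\lambda\theta w}=\sqrt{2\eta m\lambda U}.
\]
Choose $L=s/\lambda+O(1)$ with $\tau_L<e^{-s}/2$. Since $\Omega/P\leq\theta^2P^{\eta-1}$, condition \eqref{eq:cond} holds for large $P$. By \eqref{eq:lower2} and \eqref{eq:cubic},
\[
C(\SNR)\geq ws-\frac{s^3}{6\lambda\theta}-O(\log U)=\frac23ws-O(\log U).
\]
Divide by $\sqrt U$, let $U\to\infty$, and then let $\eta\uparrow1$. For the last claim of the theorem, note that $t=m\beta$ lies in $[1/4,1/2]$, where $(1-t)\sqrt{2t}\geq1/2$.

\emph{Theorem~\ref{thm:order}, Part i).} Here $(a_\ell)$ is concave and nondecreasing with $a_0=0$. Moreover, $(\ell+1)\alpha_\ell\leq\alpha$. Thus, for $j\geq0$ and $\ell\geq1$,
\begin{equation}
\label{eq:concave}
a_{\ell+j}\leq a_\ell+a_j,\qquad a_j\leq a_\ell\max\{1,j/\ell\},\qquad\log(\ell+1)\leq a_\ell+\log\alpha .
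\end{equation}
Let $\Lambda$ be the minimum in \eqref{eq:slow}. By \eqref{eq:concave}, $\Lambda\geq\log U-\log\alpha$ and $\Lambda=O(\sqrt U)$. Take $m=1$, $c=0$, $\theta=U/2$, and
\[
\eta=\frac{1-p}2,\quad\epsilon=\frac{w}{4(1+16/\eta)^2},\quad L=\Bigl\lfloor\frac{\epsilon U}\Lambda\Bigr\rfloor,\quad s=\eta\min\{a_L,\Lambda\}.
\]
Let $U$ be large. Since $L$ is at least of order $\sqrt U$, we have $a_L\geq\frac14\log U$, and hence $4\log\theta\leq16s/\eta$. Condition \eqref{eq:cond} holds because $s=O(\sqrt U)$ and $\tau_L\leq e^{-2\eta a_L}\sum_\ell\alpha_\ell^{\,p}$. Using $L+1\leq2\epsilon U/\Lambda$ and $s\leq\Lambda$ in \eqref{eq:lower2}, we obtain
\[
C(\SNR)\geq ws-\frac{L+1}{U}\Bigl(1+\frac{16}\eta\Bigr)^2s^2-4\geq\frac{ws}2-4 .
\]
It remains to compare $s$ with $\Lambda$. For $j=\lceil2U/\Lambda\rceil$ we have $a_j\geq\Lambda-U/j\geq\Lambda/2$ and $j/L\leq3/\epsilon$. Hence $a_L\geq\epsilon\Lambda/6$ by \eqref{eq:concave}, and $s\geq\eta\epsilon\Lambda/6$.

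\emph{Theorem~\ref{thm:order}, Part ii).} Here $(a_\ell)$ is convex with $a_0=0$, so $a_\ell/\ell$ is nondecreasing. Therefore $N=N(\SNR)=\min\{\ell:a_\ell\geq U\}$ satisfies
\begin{equation}
\label{eq:convex}
N\to\infty,\qquad N=O(U),\qquad\tau_N\leq\sum_{\ell>N}e^{-U\ell/N}=O(1/P).
\end{equation}
Take $m=1$, $L=N$, and $c=(1-\beta)/(2N)$, so that $w=(1-\beta)/2$. Let $\theta=U$ and $s=wU/\sqrt N$. Condition \eqref{eq:cond} holds for large $P$, because $\Omega\leq U^2\sqrt P$ and $s=o(U)$. Apply $(x+y)^2\leq2x^2+2y^2$ in \eqref{eq:lower2}, and then \eqref{eq:cubic} with $v=\theta c=wU/N$. This gives
\[
C(\SNR)\geq ws-\frac{s^2}U-\frac{s^3N}{3wU^2}-O(\log^2U)=\Bigl(\frac23w^2-o(1)\Bigr)\frac U{\sqrt N}.
\]
This completes the proof of the lower bounds. \qed

\section{Proof of the Upper Bounds}
\label{sec:upper}
We follow the duality approach of \cite{LM03} and bound the output entropy by means of an auxiliary density. In \cite{KL08a,KL10} that density is a product of heavy-tailed factors, each scaled by one earlier output. For band-limited fading it must also predict the output, and it must do so without knowing the input. We construct such a density by feeding the output to a second, fictitious multipath channel.

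Fix $n$. Let $\mat S$ be the $n\times n$ delay matrix, so $\mat S\vect x=(0,x_1,\ldots,x_{n-1})$. Let $\mat M_\nu$ be diagonal with entries $e^{2\pi ik\nu}$. For a nonnegative summable sequence $\vect b$ and a nonnegative integrable function $g$ on $\mathbb R$, define
\[
\Phi_{\vect b,g}(\mat A)\triangleq\sum_{\ell\geq0}b_\ell\int g(\nu)\,(\mat M_\nu\mat S^\ell)\mat A(\mat M_\nu\mat S^\ell)^*\,d\nu .
\]
Since $\mat S$ and $\mat M_\nu$ commute up to a phase,
\begin{equation}
\label{eq:compose}
\Phi_{\vect b,g}\circ\Phi_{\vect b',g'}=\Phi_{\vect b*\vect b',\,g*g'},
\end{equation}
where $*$ denotes convolution. Given $X_1^n=\vect x$, the output $Y_1^n$ is Gaussian with covariance matrix
\[
\mat K_{\vect x}=\mat I+\Phi_{\al,f}(\vect x\vect x^*).
\]

\subsection{An Entropy Inequality}
Let $q\geq1$ be an integer and let $\mu>0$. The fictitious channel has the delay profile $\vect r$ with $r_\ell=e^{-\mu\ell}$. Its Doppler density $g$ is uniform on $[0,1/q]$.

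\begin{lemma}
\label{lem:entropy}
Every random vector $\vect Y\in\mathbb C^n$ with a density and a finite second moment satisfies
\begin{multline*}
h(\vect Y)\leq\E\log\det\bigl(\mat I+\Phi_{\vect r,g}(\vect Y\vect Y^*)\bigr)+n\log\pi\\
+(q+1)\Bigl(n\mu+\log\bigl(1+\E\|\vect Y\|^2\bigr)\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Fix $\vect y\in\mathbb C^n$. Let $G^{(0)},G^{(1)},\ldots$ be independent stationary Gaussian processes with spectral density $g$, and let $\{\tilde Z_k\}$ be independent of them and IID Gaussian of unit variance. Define
\[
V_k=G_k^{(0)}y_k+V_k',\qquad V_k'=\sum_{\ell=1}^{k-1}e^{-\mu\ell/2}G_k^{(\ell)}y_{k-\ell}+\tilde Z_k .
\]
The covariance matrix of $V_1^n$ is $\Sigma=\mat I+\Phi_{\vect r,g}(\vect y\vect y^*)$. Consider the conditional variances
\[
d_k=\Var(V_k|V_1^{k-1}),\quad A_k=\Var(G_k^{(0)}|V_1^{k-1}),\quad B_k=\Var(V_k'|V_1^{k-1},G_k^{(0)}).
\]
They are deterministic functions of $\vect y$, they are positive because of the additive noise, and $\prod_kd_k=\det\Sigma$.

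The joint law of $(G_k^{(0)},V_k',V_1^{k-1})$ depends on $\vect y$ only through $y_1^{k-1}$. Completing the square in $y_k$ therefore gives
\[
d_k=A_k|y_k-\hat y_k|^2+B_k,
\]
where $A_k$, $B_k$, and $\hat y_k$ are continuous functions of $y_1^{k-1}$. It follows that $A_kB_k/(\pi d_k^2)$ integrates to $1$ over $y_k\in\mathbb C$. Hence
\[
Q(\vect y)\triangleq\prod_{k=1}^n\frac{A_kB_k}{\pi d_k^2}
\]
is a probability density on $\mathbb C^n$, and
\begin{equation}
\label{eq:Q}
-\log Q(\vect y)=n\log\pi+\log\det\Sigma+\sum_k\log\frac{d_k}{B_k}+\sum_k\log\frac1{A_k}.
\end{equation}

We bound both sums in terms of $I_0\triangleq I(G_1^{(0)},\ldots,G_n^{(0)};V_1^n)$, still for fixed $\vect y$. By the chain rule,
\begin{equation}
\label{eq:B}
\sum_k\log\frac{d_k}{B_k}=\sum_kI\bigl(G_k^{(0)};V_k\bigm|V_1^{k-1}\bigr)\leq I_0 .
\end{equation}
The autocovariance of $G^{(0)}$ vanishes at the nonzero multiples of $q$. The variables $G_k^{(0)}$ with $k$ in one residue class modulo $q$ are thus independent, and the sum of $I(G_k^{(0)};V_1^n)$ over such a class is at most $I_0$. Consequently,
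\begin{equation}
\label{eq:A}
\sum_k\log\frac1{A_k}=\sum_kI\bigl(G_k^{(0)};V_1^{k-1}\bigr)\leq qI_0 .
\end{equation}

To bound $I_0$, observe that deleting the first path of a geometric profile only delays and attenuates the channel. Precisely, $V_1'=\tilde Z_1$ is independent of $(V_2',\ldots,V_n')$, whose covariance matrix is
\[
\mat I+e^{-\mu}(\Sigma_{n-1}-\mat I)\succeq e^{-\mu}\Sigma_{n-1}.
\]
Here $\Sigma_{n-1}$ is the covariance matrix of $V_1^{n-1}$. Therefore
\begin{equation}
\label{eq:I0}
I_0=h(V_1^n)-h(V_1',\ldots,V_n')\leq n\mu+\log d_n\leq n\mu+\log(1+\|\vect y\|^2).
\end{equation}
Insert \eqref{eq:B}--\eqref{eq:I0} into \eqref{eq:Q}. The lemma follows from $h(\vect Y)\leq\E[-\log Q(\vect Y)]$ and Jensen's inequality.
\end{proof}

\subsection{Capacity Upper Bound}
The fictitious channel widens the Doppler band and lengthens the delay profile. To control the effect of this, define for $t\geq0$
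\[
\Psi_{\vect x}(\vect b,t)\triangleq\log\det\bigl(\mat I+\Phi_{\vect b,1_{[0,t]}}(\vect x\vect x^*)\bigr),\qquad\Psi_{\vect x}(\vect b)\triangleq\Psi_{\vect x}(\vect b,\beta).
\]
Let $\vect 1_j$ be the sequence of $j$ ones followed by zeros.

\begin{lemma}
\label{lem:concave}
For every $\vect x$ and $\vect b$, the function $t\mapsto\Psi_{\vect x}(\vect b,t)$ and the sequence $j\mapsto\Psi_{\vect x}(\vect 1_j*\vect b)$ are concave and vanish at zero.
\end{lemma}

\begin{proof}
Both clearly vanish at zero. Put $\mat F[t,t']=\Phi_{\vect b,1_{[t,t']}}(\vect x\vect x^*)$. Translating the interval by $v$ conjugates this matrix by the unitary matrix $\mat M_v$. Apply \eqref{eq:submod} with $\mat A=\mat F[0,v]$, $\mat B=\mat F[v,t+v]$, and $\mat C=\mat F[t+v,t+2v]$. This gives
\[
\Psi_{\vect x}(\vect b,t+2v)-\Psi_{\vect x}(\vect b,t+v)\leq\Psi_{\vect x}(\vect b,t+v)-\Psi_{\vect x}(\vect b,t),
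\]
and the first claim follows by continuity.

Next put $\mat F_j=\Phi_{\vect 1_j*\vect b,1_{[0,\beta]}}(\vect x\vect x^*)$. Then $\mat F_{j+1}=\mat F_1+\mat S\mat F_j\mat S^*$ and $\mat F_{j+1}\succeq\mat F_j$. Hence
\[
\log\frac{\det(\mat I+\mat F_{j+2})}{\det(\mat I+\mat F_{j+1})}\leq\log\frac{\det(\mat I+\mat S\mat F_{j+1}\mat S^*)}{\det(\mat I+\mat S\mat F_j\mat S^*)}\leq\log\frac{\det(\mat I+\mat F_{j+1})}{\det(\mat I+\mat F_j)}.
\]
The first inequality is \eqref{eq:submod}. For the second, note that the right-hand side is the mutual information of an additive Gaussian channel with signal covariance $\mat F_{j+1}-\mat F_j$ and noise covariance $\mat I+\mat F_j$. The middle term is the same mutual information with the last output discarded.
\end{proof}

We record two more estimates, valid for every input $\vect X$ that meets the power constraint. By Jensen's inequality and the arithmetic--geometric mean inequality,
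\begin{equation}
\label{eq:trace}
\frac1n\E\Psi_{\vect X}(\vect b)\leq\log\Bigl(1+P\sum_\ell b_\ell\Bigr).
\end{equation}
If $\vect b\leq\Gamma\vect b'+\vect e$ termwise, with $\Gamma\geq1$ and $\vect e\geq0$, then subadditivity and \eqref{eq:trace} give
\begin{equation}
\label{eq:compare}
\frac1n\E\bigl[\Psi_{\vect X}(\vect b)-\Psi_{\vect X}(\vect b')\bigr]\leq\log\Gamma+\log\Bigl(1+P\sum_\ell e_\ell\Bigr).
\end{equation}

\begin{proposition}
\label{prop:upper}
Let the fading be band-limited and satisfy \eqref{eq:F}. For every integer $q\geq1$ and every $\mu>0$,
\begin{equation}
\label{eq:upper}
C(\SNR)\leq(q+1)\mu+\frac{\log(1+R\alpha P)}{q\beta}+\log\frac{qR}{f_0}+\Delta .
\end{equation}
Here $R\triangleq\sum_\ell r_\ell\leq1+1/\mu$, and $\Delta$ is the supremum of
$\frac1n\E[\Psi_{\vect X}(\vect r*\al)-\Psi_{\vect X}(\al)]$
over all $n$ and all inputs that meet the power constraint.
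\end{proposition}

\begin{proof}
We have $\Phi_{\vect r,g}(\mat I)\preceq R\,\mat I$ and $g*f\leq q\,1_{[0,\beta+1/q]}$. Let $\vect Y=Y_1^n$. By Jensen's inequality, \eqref{eq:compose}, and Lemma~\ref{lem:concave},
\begin{align*}
\E\bigl[\log\det\bigl(\mat I+\Phi_{\vect r,g}(\vect Y\vect Y^*)\bigr)\bigm|\vect X=\vect x\bigr]&\leq\log\det\bigl(\mat I+\Phi_{\vect r,g}(\mat K_{\vect x})\bigr)\\
&\leq n\log(2qR)+\Psi_{\vect x}(\vect r*\al,\beta+1/q)\\
&\leq n\log(2qR)+\Bigl(1+\frac1{q\beta}\Bigr)\Psi_{\vect x}(\vect r*\al).
\end{align*}
On the other hand, \eqref{eq:F} implies
\[
h(\vect Y|\vect X)=\E\log\det(\pi e\mat K_{\vect X})\geq n\log(\pi ef_0)+\E\Psi_{\vect X}(\al).
\]
Since $\E\|\vect Y\|^2\leq n(1+\alpha P)$, Lemma~\ref{lem:entropy} now yields
\begin{multline*}
\frac1nI(\vect X;\vect Y)\leq(q+1)\mu+\frac{\E\Psi_{\vect X}(\vect r*\al)}{nq\beta}+\log\frac{2qR}{ef_0}+\Delta\\
+\frac{q+1}n\log\bigl(1+n(1+\alpha P)\bigr).
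\end{multline*}
Bound the second term by \eqref{eq:trace}, and let $n\to\infty$.
\end{proof}

\subsection{Vanishing Pre-Log}
We prove the ``if'' in Part ii) of Theorem~\ref{thm:all}. Fix positive integers $q,M,K$ and take $\mu=U/M$, so $R=O(1)$. Let $\alpha'_\ell=\alpha_{\ell+K-1}$. The sum $(\vect 1_K*\al')_\ell$ has at most $K$ terms, and the largest is $\alpha_{\max\{\ell,K-1\}}$. Hence
\[
\alpha_{K-1}\,\al\leq\vect 1_K*\al'\leq K\al .
\]
Splitting $\vect r$ after its first $M$ terms, we get
\[
\vect r*\al\leq\vect 1_M*\al+\vect e\leq\frac M{\alpha_{K-1}}\,\vect 1_{K+M}*\al'+\vect e,
\]
where $\sum_\ell e_\ell=R\alpha/P$. By \eqref{eq:compare}, Lemma~\ref{lem:concave}, and \eqref{eq:trace},
\[
\Delta\leq\sup\frac1n\E\bigl[\Psi_{\vect X}(\vect 1_{K+M}*\al')-\Psi_{\vect X}(\vect 1_K*\al')\bigr]+O(1)\leq\frac MKU+O(1).
\]
Proposition~\ref{prop:upper} thus gives
\[
\varlimsup_{\SNR\to\infty}\frac{C(\SNR)}{\log\SNR}\leq\frac{q+1}M+\frac1{q\beta}+\frac MK .
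\]
Let $K$, then $M$, and then $q$ tend to infinity. \qed

\subsection{Rate of Growth}
\emph{Theorem~\ref{thm:exp}.} Take $\mu=\lambda+1/q$. Then $R\leq q+1$ and
\[
(\vect r*\al)_\ell\leq\alpha_\ell\sum_{j\geq0}e^{-j/q}\leq(q+1)\alpha_\ell ,
\]
so $\Delta\leq\log(q+1)$ by \eqref{eq:compare}. With $q=\lceil\sqrt{U/(\lambda\beta)}\,\rceil$, the bound \eqref{eq:upper} becomes
\[
C(\SNR)\leq2\sqrt{\lambda U/\beta}+O(\log U).
\]

\emph{Theorem~\ref{thm:order}, Part i).} For any $q\geq1$ take $\mu=(a_q+1)/q$, so $R\leq q+1$. By \eqref{eq:concave},
\[
(\vect r*\al)_\ell\leq\alpha_\ell\sum_{j\geq0}e^{a_j-\mu j}\leq\alpha_\ell\,e^{a_q}\sum_{j\geq0}e^{-j/q}\leq(q+1)e^{a_q}\alpha_\ell .
\]
Thus $\Delta\leq a_q+\log(q+1)$. Using $\log(q+1)\leq a_q+\log\alpha$ in \eqref{eq:upper}, we obtain
\[
C(\SNR)\leq6a_q+\frac U{q\beta}+O(1),
\]
uniformly in $q$. Minimizing over $q$ gives the upper bound in \eqref{eq:slow}.

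\emph{Theorem~\ref{thm:order}, Part ii).} Take $\mu=a_{2N}/N$. For large $U$ we have $a_{\lceil N/2\rceil}<U\leq a_N$. Two applications of $a_{2\ell}=O(a_\ell)$ therefore show that $\mu\asymp U/N$. In particular, $R=O(1)$ by \eqref{eq:convex}. Convexity gives $a_\ell-a_{\ell-1}\leq\mu$ for $1\leq\ell\leq N$, and so $\vect b=\vect r*\al$ satisfies
\[
b_\ell\leq(N+1)\alpha_\ell,\qquad0\leq\ell\leq N .
\]
Summing the recursion $b_\ell=e^{-\mu}b_{\ell-1}+\alpha_\ell$ over $\ell>N$, and using $\alpha_N\leq1/P$ and \eqref{eq:convex}, we find
\[
\sum_{\ell>N}b_\ell=R\,(e^{-\mu}b_N+\tau_N)=O(N/P).
\]
Hence $\Delta=O(\log N)$ by \eqref{eq:compare}. With $q=\lceil\sqrt N\rceil$, the bound \eqref{eq:upper} becomes
\[
C(\SNR)=O\bigl(U/\sqrt N+\log N\bigr)=O\bigl(U/\sqrt N\bigr),
\]
where the last step uses $N=O(U)$. This completes the proofs of Theorems~\ref{thm:all}--\ref{thm:order}. \qed

\section{Summary}
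We considered noncoherent multipath Rayleigh-fading channels with a common band-limited Doppler density. Their capacity is unbounded for every summable delay profile, so the boundedness theorem of \cite{KL08a,KL10} fails as soon as the Doppler spectrum has a gap. If the density is bounded away from zero on its band and the profile is nonincreasing, then the following holds.
\begin{itemize}
\item The pre-log is positive if and only if the number of paths is finite.
\item For an exponential profile, capacity is of order $\sqrt{\log\SNR}$.
\item For $\alpha_\ell=\exp(-\lambda\ell^\kappa)$, capacity is of the order of a power of $\log\SNR$. The exponent is $\kappa/(\kappa+1)$ for $\kappa\leq1$ and $1-1/(2\kappa)$ for $\kappa\geq1$.
\end{itemize}

These are statements about the limit of high SNR. The upper bound of Theorem~\ref{thm:exp} falls below $\log\SNR$ only when $\log\SNR$ exceeds about $4\lambda/\beta$. For channels of small spread this is far beyond practical SNRs, in agreement with \cite{DMB12}.

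We have not determined the exact constant in Theorem~\ref{thm:exp}. Nor have we treated Doppler densities that are neither regular nor band-limited. For an exponential profile, the boundary between bounded and unbounded capacity lies in that class.

\end{document}
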